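\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf A Second-Moment Proof of No-Regret Learning in Stackelberg Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Maddux, Maljkovic, Geroliminis, and Kamgarpour on a leader who learns an approximate Stackelberg equilibrium from its realized costs, while the followers only approximate their Nash equilibrium. The existing proof is a reduction to misspecified kernel bandits and rests on a time-uniform self-normalized concentration inequality. We give a direct proof, for the same algorithm and with the same rate, whose only probabilistic tools are a second-moment computation and Markov's inequality. Instead of showing that the leader's confidence bounds always hold, we count the rounds in which they may fail. The followers' accuracy makes these rounds so rare that their cost is absorbed by a term already present in the regret bound.
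\end{abstract}

\section{Introduction}

An authority that sets prices or tolls rarely knows the utilities of the agents who react to them. It can, however, announce an incentive, let the agents settle near an equilibrium, and record the resulting cost. Maddux et al.~\cite{maddux} model this process as a repeated Stackelberg game, motivated by charging prices for electric ride-hailing fleets. Their main theorem bounds the regret of a Gaussian process (GP) method for the leader and concludes that some round is close to a Stackelberg equilibrium.\footnote{We follow the version of \cite{maddux} whose algorithm uses an enlarged confidence width, as in Algorithm~\ref{alg} below.}

The proof in \cite{maddux} moves the mean of the followers' error into an auxiliary cost function, treats the remainder as sub-Gaussian noise, and invokes the regret theorem of Bogunovic and Krause \cite[Theorem~1]{bogunovic}. That theorem requires confidence bounds that hold in all rounds simultaneously. These come from self-normalized concentration \cite{abbasi,chowdhury}, whose proof combines exponential supermartingales, a Gaussian mixture, and a stopping time. We know of no simpler proof of the result of \cite{maddux}.

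This route discards a useful fact. It measures the noise by its range, which is constant, although the followers' guarantee also makes its \emph{variance} small. Once the variance is retained, a second moment shows that the confidence bounds fail in only a small fraction of the rounds, and the leader can afford to lose those rounds entirely.

The ingredients we combine with this observation are known. The recursion for the second moment goes back to Lai and Wei \cite{lai}, and Dani et al.~\cite{dani} use such a recursion for bandits together with an exponential inequality. The optimism and log-determinant arguments are those of \cite{dani,srinivas}. The split into bias and noise is taken from \cite{maddux}, and our bound on the bias is that of \cite[Lemma~2]{bogunovic}. In related work, Kirschner et al.~\cite{kirschner} point out that bounded variance suffices to control the expected regret of a different linear bandit algorithm. Ben Yahmed et al.~\cite{benyahmed} allow invalid confidence sets, but need a curved action set and still use \cite{abbasi}. We prove every estimate that we use.

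Our contributions are the following:
\begin{itemize}
\item We prove the regret bound of \cite[Theorem~1]{maddux}, for every horizon, inner-loop length, and regularization parameter, without exponential moments, stopping times, union bounds, or an external regret theorem.
\item We obtain the equilibrium guarantee from the same inequality, with no further probabilistic argument.
\item At two points the wording of \cite{maddux} differs from what its proof uses. We follow the proof, and show by an example that the literal wording is false (Section~\ref{sec:example} and Remark~\ref{rem:eta}).
\end{itemize}

\noindent\textit{Notation:} We write $[T]=\{1,\dots,T\}$. The identity is $I$, the adjoint of an operator $\Phi$ is $\Phi^*$, and $V\preceq W$ means that $W-V$ is positive semi-definite.

\section{Problem setup}

We use the model of \cite{maddux}. The leader picks $\pi\in\Pi\subseteq\R^p$, after which each follower $i\in[N]$ picks $x_i\in\mc X_i\subseteq\R^d$. Write $x=(x_i,x_{-i})\in\mc X=\prod_i\mc X_i$. The leader pays $J(\pi,x)$ and follower $i$ receives $U_i(x;\pi)$.

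\subsection{Lower-level game}

\begin{definition}
A profile $x\in\mc X$ is an $\epsilon$-Nash equilibrium for $\pi$ if $U_i(x_i',x_{-i};\pi)\le U_i(x;\pi)+\epsilon$ for every $i\in[N]$ and $x_i'\in\mc X_i$. The case $\epsilon=0$ defines a Nash equilibrium.
\end{definition}

\begin{assumption}\label{ass:concave}
Each $\mc X_i$ is non-empty, compact, and convex. Each $U_i(\cdot\,;\pi)$ is continuously differentiable, and concave in $x_i$.
\end{assumption}

\begin{assumption}\label{ass:monotone}
For some $\alpha>0$ and every $\pi$, the map $v(x)=(-\nabla_{x_i}U_i(x;\pi))_{i\in[N]}$ satisfies $\ip{v(x)-v(x')}{x-x'}\ge\alpha\|x-x'\|^2$ on $\mc X$.
\end{assumption}

These two assumptions serve only to make the problem well defined: under them, each $\pi$ has exactly one Nash equilibrium $x^*(\pi)$ \cite[Theorems~1 and~2]{rosen}.

\subsection{Stackelberg game}

We abbreviate $J(\pi)=J(\pi,x^*(\pi))$. The leader's goal is an action $\pi^*$ that attains $J^*=\min_{\pi\in\Pi}J(\pi)$.

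\begin{definition}\label{def:se}
A pair $(\pi,x)$ is an $\epsilon$-Stackelberg equilibrium if $x$ is an $\epsilon$-Nash equilibrium for $\pi$ and $J(\pi,x)\le J(\bar\pi,x^*(\bar\pi))+\epsilon$ for all $\bar\pi\in\Pi$.
\end{definition}

This is the comparison made in the proof of \cite[Theorem~1]{maddux}. The printed \cite[Definition~2]{maddux} asks for more, namely $J(\pi,x)\le J(\bar\pi,\bar x)+\epsilon$ whenever $\bar x$ is an $\epsilon$-Nash equilibrium for $\bar\pi$. The next example shows that no algorithm for the leader can guarantee this.

\section{Illustrative example: A two-action game}\label{sec:example}

Take one follower and let
\begin{align*}
\Pi&=\{0,1\}, & J(\pi,x)&=\pi+x,\\
\mc X&=[-1,1], & U_1(x;\pi)&=-x^2.
\end{align*}
Suppose that the follower always plays its exact response $x^*(\pi)=0$. All assumptions of this paper hold, including those of the next section with $k(\pi,\pi')=\pi\pi'$ and $B=L_J=C=c=1$.

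Every pair that is played costs at least $0$. Yet for each $\epsilon\in(0,1)$ the action $\bar x=-\sqrt\epsilon$ is an $\epsilon$-Nash equilibrium, and $J(0,\bar x)=-\sqrt\epsilon<-\epsilon$. Hence no played pair meets the printed definition, not even the exact Stackelberg equilibrium $(0,0)$. We therefore work with Definition~\ref{def:se}.

\section{Learning a Stackelberg equilibrium}

In round $t$ the leader announces $\pi^t$ and the followers answer with an approximation $x^t$ of $x^*(\pi^t)$. The leader's regret is
\[
R^T=\sum_{t=1}^T\big(J(\pi^t,x^t)-J^*\big).
\]

\begin{assumption}\label{ass:feedback}
After round $t$, the leader sees the value $y_t=J(\pi^t,x^t)$.
\end{assumption}

\begin{assumption}\label{ass:lip}
For every $\pi$, the map $x\mapsto J(\pi,x)$ is $L_J$-Lipschitz.
\end{assumption}

\begin{assumption}\label{ass:rkhs}
The set $\Pi$ is compact. The function $\pi\mapsto J(\pi)$ lies in the reproducing kernel Hilbert space $\mc H$ of a positive semi-definite kernel $k\le1$, and $\|J\|_k\le B$.
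\end{assumption}

Let $M$ be the diameter of $\mc X$. We take $B,L_J,M>0$.\footnote{If $L_JM=0$, the observations are exact. Then no round is bad in the proof below, and the term containing $M$ in \eqref{eq:master} is omitted.} For a regularization parameter $\sigma>0$, the GP mean and variance after $t$ rounds are
\begin{align}
\mu_t(\pi)&=\mathbf k_t(\pi)^\top(\mathbf K_t+\sigma^2I)^{-1}\mathbf y_t,\label{eq:mu}\\
\sigma_t(\pi)^2&=k(\pi,\pi)-\mathbf k_t(\pi)^\top(\mathbf K_t+\sigma^2I)^{-1}\mathbf k_t(\pi).\label{eq:var}
\end{align}
Here $\mathbf y_t=(y_\tau)_{\tau\le t}$, $\mathbf k_t(\pi)=(k(\pi^\tau,\pi))_{\tau\le t}$, $\mathbf K_t=(k(\pi^\tau,\pi^{\tau'}))_{\tau,\tau'\le t}$, and $\sigma_0(\pi)^2=k(\pi,\pi)$. The maximum information gain \cite{srinivas} is
\[
\gamma_t=\sup_{\pi^1,\dots,\pi^t\in\Pi}\tfrac12\log\det(I+\sigma^{-2}\mathbf K_t),\qquad\gamma_0=0.
\]

\subsection{Algorithm and analysis}

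Algorithm~\ref{alg} is the method of \cite{maddux}. The followers may use any $K$-step inner loop such that, for constants $C,c>0$,
\begin{equation}\label{eq:inner}
\E_t\|x^t-x^*(\pi^t)\|^2\le r^2,\qquad r:=\sqrt C\,K^{-c/2}.
\end{equation}
The expectation $\E_t$ is over the inner loop of round $t$, that is, conditional on the history up to and including $\pi^t$. The constant $C$ is the one denoted $\max_\pi C(\pi)$ in \cite{maddux}. As usual, minimizers are assumed to exist and to be selected measurably.

\begin{algorithm}[t]
\caption{(Maddux et al.~\cite{maddux})}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $T$, $K$, $\eta\ge0$, $(\beta_t)_{t\in[T]}$, and any $\pi^1\in\Pi$.
\For{$t=1,\dots,T$}
\State The followers answer $\pi^t$ with $x^t$ satisfying \eqref{eq:inner}.
\State The leader sees $y_t$ and computes \eqref{eq:mu} and \eqref{eq:var}.
\State With $b_t=\beta_t+\eta\sqrt t/\sigma$, the leader picks
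\[
\pi^{t+1}\in\arg\min_{\pi\in\Pi}\ \mu_t(\pi)-b_t\sigma_t(\pi).
\]
\EndFor
\end{algorithmic}
\end{algorithm}

We can now state \cite[Theorem~1]{maddux}. The constant $A$ below and the constants in $\mc O(\cdot)$ depend only on $B,L_J,M,C,\sigma$ and, in part~2), on $L_U=\max_iL_{U_i}$.

\medskip
\begin{theorem}\label{th:main}
Suppose that Assumptions \ref{ass:concave}--\ref{ass:rkhs} hold and that $\epsilon,\delta\in(0,1)$. Run Algorithm~\ref{alg} with $\eta=L_Jr$ and
\[
\beta_t=B+\frac{2L_JM}{\sigma^2}\sqrt{2\big(\gamma_{t-1}+1+\log(2/\delta)\big)}.
\]
\begin{enumerate}
\item For any $T,K\ge1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:regret}
R^T\le\mc O\Big(\big(\tfrac1\delta+\sqrt{\gamma_T}\big)TK^{-\frac c2}+\beta_T\sqrt{\gamma_TT}\Big).
\end{equation}
On the same event, $\min_{t\in[T]}J(\pi^t,x^t)\le J^*+\epsilon$, provided that
\begin{equation}\label{eq:KT}
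K\ge T^{1/c},\qquad T\ge\frac{A}{\epsilon^2}\Big(\frac1{\delta^2}+\beta_T^2\gamma_T\Big).
\end{equation}
\item Suppose also that each $U_i(\cdot\,;\pi)$ is $L_{U_i}$-Lipschitz. Under \eqref{eq:KT}, with probability at least $1-\delta$, one of the pairs $(\pi^t,x^t)$, $t\in[T]$, is an $\epsilon$-Stackelberg equilibrium.
\end{enumerate}
\end{theorem}
\medskip

Up to the problem constants, \eqref{eq:KT} is the choice made in the proof in \cite{maddux}, whose statement abbreviates it to $K=\mc O(T^{1/c})$ and $T=\mc O(1/\epsilon^2)$. The term $TK^{-c/2}/\delta$ in \eqref{eq:regret} accounts for the followers' inexact play. We will show that the expected number of rounds with invalid confidence bounds is $\mc O(TK^{-c})$, so that the same term pays for them as well.

\medskip
\begin{proof}
Steps 1 and 2 are the usual linear algebra of ridge regression. Step 3 replaces the concentration inequality.

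\smallskip
\noindent\emph{Step 1: Two standard identities.}
Let $\phi(\pi)=k(\pi,\cdot)$ and $\phi_t=\phi(\pi^t)$, so that $f(\pi)=\ip{f}{\phi(\pi)}$ for $f\in\mc H$. Define $\Phi_tf=(f(\pi^\tau))_{\tau\le t}$ and $V_t=\sigma^2I+\Phi_t^*\Phi_t$, with $V_0=\sigma^2I$. Since $\Phi_t\Phi_t^*=\mathbf K_t$, we have $\Phi_t^*(\mathbf K_t+\sigma^2I)^{-1}=V_t^{-1}\Phi_t^*$. As $\mathbf k_t(\pi)=\Phi_t\phi(\pi)$, equations \eqref{eq:mu} and \eqref{eq:var} become
\begin{equation}\label{eq:ridge}
V_t\mu_t=\Phi_t^*\mathbf y_t,\qquad
\sigma_t(\pi)^2=\sigma^2\ip{\phi(\pi)}{V_t^{-1}\phi(\pi)}.
\end{equation}
Next, put $w_t=\sigma_{t-1}(\pi^t)^2/\sigma^2\in[0,\sigma^{-2}]$. By \eqref{eq:var}, $1+w_t$ is the Schur complement of $I+\sigma^{-2}\mathbf K_{t-1}$ in $I+\sigma^{-2}\mathbf K_t$. Hence
\[
\det(I+\sigma^{-2}\mathbf K_t)=\prod_{\tau\le t}(1+w_\tau).
\]
In particular $\gamma_t$, and with it $b_t$, is non-decreasing. From $V_tV_{t-1}^{-1}\phi_t=(1+w_t)\phi_t$ we obtain
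\[
u_t:=\ip{\phi_t}{V_t^{-1}\phi_t}=\frac{w_t}{1+w_t}\le\min\{1,\log(1+w_t)\},
\]
and also $\sigma^2w_t\le(1+\sigma^2)u_t$. With $G=\sqrt{2(1+\sigma^2)\gamma_T}$, every sequence of actions therefore satisfies
\begin{equation}\label{eq:potential}
\sum_{\tau\le t}u_\tau\le2\gamma_t,\qquad
\sum_{t\le T}\sigma_{t-1}(\pi^t)^2\le G^2.
\end{equation}

\smallskip
\noindent\emph{Step 2: The estimation error.}
Let $d_t=\|x^t-x^*(\pi^t)\|$. Write $y_t-J(\pi^t)=m_t+\xi_t$, where $m_t=\E_t[y_t-J(\pi^t)]$. Assumption~\ref{ass:lip} and \eqref{eq:inner} give
\begin{equation}\label{eq:moments}
\E_t\xi_t=0,\qquad m_t^2+\E_t\xi_t^2\le L_J^2\,\E_td_t^2\le\eta^2.
\end{equation}
Set $S_t=\sum_{\tau\le t}\xi_\tau\phi_\tau$ and $Z_t=\ip{S_t}{V_t^{-1}S_t}$. By \eqref{eq:ridge},
\[
V_t(\mu_t-J)=-\sigma^2J+\sum_{\tau\le t}m_\tau\phi_\tau+S_t.
\]
Fix $\pi$ and take the inner product with $h=V_t^{-1}\phi(\pi)$. The left side becomes $\mu_t(\pi)-J(\pi)$. Moreover,
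\[
\sigma^2\|h\|_k^2+\sum_{\tau\le t}h(\pi^\tau)^2=\ip{h}{V_th}=\frac{\sigma_t(\pi)^2}{\sigma^2}.
\]
Cauchy--Schwarz, applied to each of the three terms on the right, thus yields for all $\pi\in\Pi$
\begin{equation}\label{eq:error}
|\mu_t(\pi)-J(\pi)|\le\big(\sigma B+\eta\sqrt t+\sqrt{Z_t}\big)\frac{\sigma_t(\pi)}{\sigma}.
\end{equation}

\smallskip
\noindent\emph{Step 3: Few rounds are bad.}
Call round $t$ \emph{bad} if $Z_t>\sigma^2(\beta_t-B)^2$, and let $\chi_t$ be the indicator of this event. Under $\E_t$, the quantities $S_{t-1}$, $\phi_t$, and $V_t$ are fixed. When we expand $S_t=S_{t-1}+\xi_t\phi_t$ in $Z_t$, the cross term therefore has mean zero. By \eqref{eq:moments} and $V_t^{-1}\preceq V_{t-1}^{-1}$,
\[
\E_tZ_t=\ip{S_{t-1}}{V_t^{-1}S_{t-1}}+u_t\E_t\xi_t^2\le Z_{t-1}+\eta^2u_t.
\]
Since $Z_0=0$ and $u_t\le1$, it follows from \eqref{eq:potential} that
\begin{equation}\label{eq:Z}
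\E Z_t\le\eta^2\,\E\sum_{\tau\le t}u_\tau\le\eta^2(2\gamma_{t-1}+1).
\end{equation}
The threshold $\sigma^2(\beta_t-B)^2$ is at least $(2L_JM/\sigma)^2(2\gamma_{t-1}+1)$. Markov's inequality and $\eta=L_Jr$ now give
\begin{equation}\label{eq:bad}
\E\chi_t\le\frac{\sigma^2r^2}{4M^2}.
\end{equation}

\smallskip
\noindent\emph{Step 4: Summing over the rounds.}
Let $g_t=J(\pi^t)-J^*\ge0$. If round $t$ is not bad, \eqref{eq:error} shows that $|\mu_t-J|\le b_t\sigma_t$ on $\Pi$. The choice of $\pi^{t+1}$ then implies
\begin{align*}
J(\pi^{t+1})-2b_t\sigma_t(\pi^{t+1})
&\le\mu_t(\pi^{t+1})-b_t\sigma_t(\pi^{t+1})\\
&\le\mu_t(\pi^*)-b_t\sigma_t(\pi^*)\le J^*.
\end{align*}
In the remaining cases we use $|J(\pi)|\le B\sigma_0(\pi)\le B\min\{1,G\}$, where $\sigma_0(\pi)\le G$ follows from \eqref{eq:potential} for a sequence starting at $\pi$. Altogether,
\[
g_1\le2BG,\qquad g_{t+1}\le2b_t\sigma_t(\pi^{t+1})+2B\chi_t.
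\]
Fix any $L\ge L_J$. By Cauchy--Schwarz and \eqref{eq:potential},
\[
\sum_{t\le T}(g_t+Ld_t)\le2G(B+b_T\sqrt T)+\sum_{t\le T}(Ld_t+2B\chi_t).
\]
The last sum is non-negative, and its mean is controlled by $\E d_t\le r$ and \eqref{eq:bad}. By Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:master}
\begin{split}
\sum_{t\le T}(g_t+Ld_t)\le Q:={}&2G(B+b_T\sqrt T)\\
&+\frac T\delta\Big(Lr+\frac{B\sigma^2r^2}{2M^2}\Big).
\end{split}
\end{equation}
Since $B\le\beta_T$, $b_T\sqrt T=\beta_T\sqrt T+L_JTr/\sigma$, and $r^2\le\sqrt C\,r$, the quantity $Q$ obeys the bound in \eqref{eq:regret}. If $K\ge T^{1/c}$, this gives
\[
Q/T=\mc O\big((1/\delta+\beta_T\sqrt{\gamma_T})/\sqrt T\big).
\]
Hence $Q/T\le\epsilon$ under \eqref{eq:KT}, for a suitable $A$.

\smallskip
\noindent\emph{Part 1).}
Take $L=L_J$. By Assumption~\ref{ass:lip},
\begin{equation}\label{eq:leader}
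J(\pi^t,x^t)-J^*\le g_t+L_Jd_t.
\end{equation}
So \eqref{eq:master} gives $R^T\le Q$, and the smallest summand of $R^T$ is at most $Q/T$.

\smallskip
\noindent\emph{Part 2).}
Take $L=\max\{L_J,2L_U\}$. By \eqref{eq:master} and \eqref{eq:KT}, some round $t$ has $g_t+Ld_t\le\epsilon$. In this round, \eqref{eq:leader} gives $J(\pi^t,x^t)\le J^*+\epsilon$, and $g_t\ge0$ gives $2L_Ud_t\le\epsilon$. With $x^*=x^*(\pi^t)$, every $i\in[N]$ and $x_i\in\mc X_i$ satisfy
\begin{align*}
U_i(x_i,x^t_{-i};\pi^t)&\le U_i(x_i,x^*_{-i};\pi^t)+L_Ud_t\\
&\le U_i(x^*;\pi^t)+L_Ud_t\\
&\le U_i(x^t;\pi^t)+2L_Ud_t.
\end{align*}
Thus $x^t$ is an $\epsilon$-Nash equilibrium for $\pi^t$, and $(\pi^t,x^t)$ is an $\epsilon$-Stackelberg equilibrium.
\end{proof}
\medskip

For $L=L_J$, the bound $Q$ agrees with the explicit bound derived in \cite{maddux} up to absolute constants and one extra term. That term is the cost of the bad rounds and has the lower order $TK^{-c}/\delta$. For part~2), \cite{maddux} first selects the round with the least realized cost and then needs a separate estimate of the followers' error at that random time. Selecting a round with small $g_t+Ld_t$ serves the leader and the followers at once.

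\begin{remark}\label{rem:eta}
In \cite{maddux}, the letter $\epsilon$ denotes both the target accuracy and the input that we call $\eta$. The proof there substitutes $L_J\sqrt CK^{-c/2}$ for this input, as we do. The bound \eqref{eq:regret} is false if $\eta$ is instead a fixed $\epsilon\in(0,1)$. To see this, take the game of Section~\ref{sec:example} with $\sigma=1$, and let $n_t$ count the plays of action $1$ up to round $t$. The score $\mu_t-b_t\sigma_t$ equals $0$ at action $0$, and equals
\[
\frac{n_t}{n_t+1}-\frac{b_t}{\sqrt{n_t+1}}
\]
at action $1$. Since $b_t>\epsilon\sqrt t$, action $1$ is chosen whenever $n_t\le\epsilon^2t$. By induction, $R^T=n_T\ge\epsilon^2(T-1)$. However, $\gamma_T=\frac12\log(1+T)$, so for $K=T$ and fixed $\delta$ the right side of \eqref{eq:regret} is $\mc O(\sqrt T\log T)$.
\end{remark}

\section{Conclusion}

We gave a self-contained proof of the regret and equilibrium guarantees of \cite{maddux}. The followers' mean-square accuracy bounds the variance of the leader's observations as well as their bias. As a result, the second-moment estimate \eqref{eq:Z} can replace self-normalized concentration, and both parts of the theorem follow from the single inequality \eqref{eq:master}. The proof uses the inner loop only through the conditional bound \eqref{eq:inner}. It therefore also covers followers whose errors depend on the past, for instance through warm starts.

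\end{document}
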